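# Linear Model Estimators and a Virtual Increasing Domain under Infill Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a curve or field is sampled ever more densely on a fixed region, regression estimators need not be consistent. We determine what happens for a polynomial trend with general stationary errors. Under even spacing and a mild spectral condition there are exactly two possibilities. Either no coefficient can be estimated consistently, or all coefficients obey the classical increasing domain law on a virtual domain that grows far beyond the sampled region. For spectral densities with regular tails, we give a necessary and sufficient condition for consistency and an explicit formula for the virtual domain. On an interval this formula holds for every placement of the sites. The edge of the virtual domain is also a sharp boundary between perfect prediction and no prediction. Corresponding laws are proved for random sites in any dimension and for data with measurement error. These results give the leading variance of each estimator, including its constant, and hence the rate at which the return from further sampling diminishes.

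## 1. INTRODUCTION

Curves and spatial fields are usually recorded on a bounded region, so a larger sample is a denser one. This regime is called fixed-domain or infill asymptotics (IA) (Cressie 1993; Stein 1999). Under an increasing domain, trend estimation has a general theory in which the errors enter only through their spectral density at zero (Grenander and Rosenblatt 1957). Under IA, the familiar results are negative (Morris and Ebey 1984; Lahiri 1996). Natoli et al. (2024) derived the intercept and slope variances for Ornstein-Uhlenbeck (OU) errors at evenly spaced sites. They found positive limits and diminishing returns, and raised the question of how much sampling is worthwhile.

Inconsistency is not the only possibility. A regressor carries finite information exactly when it lies in the reproducing kernel Hilbert space of the errors (Parzen 1961; see also Bolin and Wallin 2024). Dette and Zhigljavsky (2021) excluded polynomials from this space under moment determinacy conditions. Such criteria give no rate for a sample of $n$ sites. The rates known to us concern particular covariances. Xu and Stein (2017) treated the Gaussian covariance, with constant or linear functions at evenly spaced sites, or with derivatives observed at one point. Dette and Zhigljavsky obtained further rates from derivative data.

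The goal of this paper is a general law. We show that consistent IA estimators behave as though the field had been observed throughout a ball of radius $R_n\to\infty$. For example, let $v_n$ be the variance in the intercept only model under even spacing, and let $\Omega$ be the long-run variance of the errors. Then either $v_n$ stays away from zero, or the slope variance is asymptotic to $12v_n^3/\Omega^2$. No parametric form of the covariance is needed.

The closest mathematical precedent is bulk universality for orthogonal polynomials (Lubinsky 2009; Eichinger, Lukić, and Simanek 2021), together with Christoffel function asymptotics for exponential weights (Levin and Lubinsky 2001). Statistically, those theorems describe derivatives at one point, or an increasing domain with fixed spacing. Under IA, even spacing produces a measure that changes with $n$, and uneven spacing does not produce a polynomial space. We use the Mhaskar-Rakhmanov-Saff numbers (Saff and Totik 1997) and the Green function representation of Buyarov and Rakhmanov (1999). Related polynomial reductions appear in deterministic extrapolation (Batenkov, Demanet, and Mhaskar 2019) and in estimating the parameters of the Gaussian covariance (Qaqish, Banerjee, and Li 2026).

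Section 2 gives the model and a criterion for a virtual domain. Section 3 proves the dichotomy for even spacing. Section 4 computes the virtual domain for arbitrary designs on an interval. Section 5 treats spatial designs and measurement error, and Section 6 discusses the findings.

## 2. BACKGROUND

*2.1 Model and definitions*

At distinct sites $t_1,\dots,t_n\in[0,1]^d$, which may change with $n$, we observe

$$Y_j=\sum_\alpha\beta_\alpha t_j^\alpha+Z(t_j)+\tau U_j. \tag{1}$$

The sum runs over a fixed finite set of multi-indices. The field $Z$ is centred, stationary and Gaussian, with covariance $K(t)=\int e^{it\cdot\omega}f(\omega)\,d\omega$. The $U_j$ are independent standard normal variables, independent of $Z$. Both $f$ and $\tau\ge0$ are known. Throughout, $f$ is continuous and positive at $0$, and $\Omega=(2\pi)^df(0)$.

The covariance matrix $\boldsymbol\Sigma$ of the data is then nonsingular. The maximum likelihood estimator $\hat{\boldsymbol\beta}$ has covariance $(\boldsymbol X'\boldsymbol\Sigma^{-1}\boldsymbol X)^{-1}$. For a real polynomial $u$ with vector of values $\boldsymbol u$ at the sites, define the information

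$$I_n(u)=\boldsymbol u'\boldsymbol\Sigma^{-1}\boldsymbol u .$$

In particular $v_n=1/I_n(1)$.

Two trends differing by $u$ give Gaussian laws at Mahalanobis distance $I_n(u)^{1/2}$. If this distance is bounded, their total variation distance stays away from 1. Thus, when $I_n(u)$ is bounded for every $u$, no coefficient has a consistent estimator of any kind.

Definition – *A sequence $R_n\to\infty$ is a* virtual radius *if, for every real polynomial $u$,*

$$R_n^{-d}\,I_n\big(u(\cdot/R_n)\big)\longrightarrow\Omega^{-1}\int_{|x|\le1}u(x)^2\,dx. \tag{2}$$

Let $\boldsymbol M$ have entries $\int_{|x|\le1}x^{\alpha+\alpha'}dx$. Polarizing (2) and inverting gives

$$R_n^{\,d+|\alpha|+|\alpha'|}\,Cov(\hat\beta_\alpha,\hat\beta_{\alpha'})\longrightarrow\Omega\,(\boldsymbol M^{-1})_{\alpha\alpha'}. \tag{3}$$

This is the increasing domain formula for a ball of radius $R_n$.

Let $s_n(x)^2$ be the conditional variance of $Z(x)$ given the data, with the trend known.

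Definition – *A sequence $R_n\to\infty$ is a* prediction horizon *if, for every $\varepsilon\in(0,1)$,*

$$\sup_{|x|\le(1-\varepsilon)R_n}s_n(x)^2\to0\qquad\text{and}\qquad\inf_{|x|\ge(1+\varepsilon)R_n}s_n(x)^2\to K(0).$$

For weights $c\in\mathbb C^n$, put $g_c(z)=\sum_jc_je^{it_j\cdot z}$. Write $\|g\|_f^2=\int|g|^2f$, and let $|c|$ be the Euclidean norm. The variance of $\sum c_jY_j$ is $\|c\|^2=\|g_c\|_f^2+\tau^2|c|^2$. Moreover,

$$I_n(u)^{1/2}=\max_{\|c\|\le1}|u(-i\nabla)g_c(0)|,\qquad s_n(x)^2=\min_c\big\{\|g_c-e^{ix\cdot\omega}\|_f^2+\tau^2|c|^2\big\}. \tag{4}$$

Below, $C$ and $\kappa$ are positive constants that may change from line to line. They may depend on the model and on fixed parameters such as $\varepsilon$, but not on $n$, the sites, or a growing degree $k$.

*2.2 A criterion*

**Lemma 1:** Suppose that $\|c\|^2=\|g_c\|_{f_n}^2+\tau_n^2|c|^2$. Here $f_n\ge0$, the integrals $\int f_n$ are bounded, and $f_n(\omega)\to f(0)$ as $n\to\infty$ and $\omega\to0$ jointly. Let $R=R_n\to\infty$. Assume that for each $\varepsilon\in(0,1)$ there are $\delta,\kappa>0$ such that, for large $n$:

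(C1) $\log|g_c(z)|\le(1+\varepsilon)R\,|\mathrm{Im}\,z|+o(R)$, uniformly over $\|c\|\le1$ and complex $|z|\le\delta$.

(C2) For each $|x|\le(1-\varepsilon)R$ there is $c$ with $\|g_c-e^{ix\cdot\omega-R|\omega|^2}\|_{f_n}+\tau_n|c|\le e^{-\kappa R}$.

Then $R_n$ is a virtual radius.

**Proof:** We bound the information first from above and then from below.

*Upper bound.* Let $g$ be any entire function obeying the bound in (C1). Shrink $\delta$ so that $\delta\le\varepsilon$ and, for large $n$, $f_n\ge(1-\varepsilon)f(0)$ on $|\omega|\le\delta$. Take a smooth function $0\le\chi\le1$ that equals 1 on $|\omega|\le\delta/2$ and vanishes for $|\omega|\ge3\delta/4$. Set

$$F(x)=(2\pi)^{-d}\int\chi(\omega)e^{-R|\omega|^2}g(\omega)e^{-ix\cdot\omega}\,d\omega .$$

Plancherel's identity gives $\int|F|^2\le\|g\|_{f_n}^2/\{(1-\varepsilon)\Omega\}$.

Let $|x|\ge(1+3\varepsilon)R$, and write $\omega=s\,x/|x|+\omega'$ with $\omega'\perp x$. Outside the cylinder $|s|,|\omega'|\le\delta/4$, the integrand is at most $e^{-R\delta^2/16+o(R)}$. Inside it, $\chi=1$. There we move the $s$-integral to the other three sides of the rectangle of depth $\delta/4$ in the lower half-plane. At $s=\xi-iy$ the integrand is at most $\exp\{-R(\xi^2+\varepsilon y)+o(R)\}$. Hence

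$$|F(x)|\le e^{-\kappa R}\qquad\text{for }|x|\ge(1+3\varepsilon)R. \tag{5}$$

Cauchy's estimates on polydiscs of radius $1/R$, followed by integration by parts, also give $|F(x)|\le e^{o(R)}|x|^{-m}$ for each fixed $m$. Taking the geometric mean with (5) shows that every fixed moment of $|F|$ over this region is exponentially small.

Let $u_R=e^{-\Delta/R}u$, which is a finite sum and tends to $u$ coefficientwise. Then

$$u(-i\nabla/R)g(0)=\int u_R(x/R)F(x)\,dx.$$

Indeed, both sides depend linearly on finitely many derivatives of $g$ at $0$, and for $g=e^{it\cdot\omega}$ both equal $u(t/R)$. The Cauchy-Schwarz inequality now yields

$$|u(-i\nabla/R)g(0)|\le\Big(\frac{R^d}{(1-\varepsilon)\Omega}\int_{|x|\le1+3\varepsilon}u_R^2\Big)^{1/2}\|g\|_{f_n}+e^{-\kappa R}. \tag{6}$$

Applying this to $g_c$ and letting $\varepsilon\to0$ gives the upper half of (2).

*Lower bound.* Let $\varphi\ne0$ be real, smooth and compactly supported in the open unit ball. Put

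$$\psi(\omega)=\int\varphi(x/R)\,e^{ix\cdot\omega-R|\omega|^2}dx.$$

Rescaling and the rapid decay of the Fourier transform of $\varphi$ give $\|\psi\|_{f_n}^2\sim\Omega R^d\int\varphi^2$. Also $u(-i\nabla/R)\psi(0)=R^d\{\int u\varphi+o(1)\}$.

By (C2) and Minkowski's inequality, some $c$ makes $\|g_c-\psi\|_{f_n}+\tau_n|c|$ exponentially small. Thus $\|c\|^2\sim\Omega R^d\int\varphi^2$. Both $g_c$ and $\psi$ obey the bound in (C1), since $\delta\le\varepsilon$ and powers of $R$ are absorbed in $e^{o(R)}$. So (6) shows that $u(-i\nabla/R)(g_c-\psi)(0)\to0$.

By (4), the lower limit in (2) is at least $(\int u\varphi)^2/(\Omega\int\varphi^2)$. Now let $\varphi\to u$ in $L^2$ of the unit ball. Q.E.D.

## 3. EVENLY SPACED DESIGN

We begin with the design of Natoli et al. (2024), namely $d=1$ and $t_j=(j-1)h$ with $h=1/(n-1)$. The only additional assumption controls aliasing.

(A1) For large $|\omega|$, $f(\omega)$ is bounded by an integrable nonincreasing function of $|\omega|$.

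Away from the origin, $f$ may oscillate, vanish on intervals, or have compact support.

**Theorem 1:** Assume (A1) and let $\tau\ge0$. Exactly one of the following holds, and which one does not depend on $\tau$.

(i) For every polynomial $u$, $I_n(u)$ has a finite limit. No coefficient in (1) can be estimated consistently.

(ii) $v_n\to0$, and $R_n=\Omega/(2v_n)$ is a virtual radius. In every model (1), all coefficients are estimated consistently, with covariances given by (3).

**Proof:** The proof has four parts.

*The limit of the information.* Fix weights $c$ for the design of size $m$. Replace each of its observations by the average at the $\lfloor\sqrt n\rfloor$ nearest sites of the design of size $n$. The mean of the resulting combination converges to the original mean, and its variance converges to $\|g_c\|_f^2$. Hence $\liminf_n I_n(u)$ is at least the information of the $m$-point design with $\tau=0$. Measurement error cannot increase information. So $I_n(u)$ converges to the supremum over $m$ of these values, whatever $\tau$ is.

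*Aliasing.* Put

$$f_n(\omega)=\sum_{l\in\mathbb Z}f(\omega+2\pi l/h)+\frac{\tau^2h}{2\pi}\quad\text{for }|\omega|\le\pi/h,$$

and $f_n=0$ elsewhere. Then $\|c\|=\|g_c\|_{f_n}$ and $\int f_n=K(0)+\tau^2$. By (A1), the sum over $l\ne0$ tends to zero uniformly near the origin. Thus $f_n$ is as in Lemma 1, with $\tau_n=0$. Fix $\delta_0\le1$ so that $f(0)/2\le f_n\le2f(0)$ on $[-\delta_0,\delta_0]$ for large $n$.

*Growth.* The functions $g_c$ form the space $E$ of polynomials of degree less than $n$ in $w=e^{ihz}$. Let $M(z)=\max\{|g(z)|:g\in E,\ \|g\|_{f_n}\le1\}$, and let $g_0$ attain $M(i)$. Every $g\in E$ orthogonal to $g_0$ vanishes at $i$. Dividing such a $g$ by

$$b(z)=\frac{w-e^{-h}}{1-e^{-h}w}$$

gives an element of $E$ with the same norm. Therefore $M^2\le|g_0|^2+|b|^2M^2$. For $z=\xi+iy$ with $|z|\le1$ and $y>0$,

$$1-|b(z)|^2=\frac{(1-e^{-2h})(1-e^{-2hy})}{|1-e^{-h}w|^2}\ge\frac yC .$$

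It follows that $M(z)^2\le C|g_0(z)|^2/y$.

By the Fejér-Riesz theorem there is $P\in E$, without zeros in $|w|\le1$, such that $|P|^2=1+|g_0|^2$ on the real line. We have $\|P\|_{f_n}\le C$. In the upper half-plane, $|g_0|\le|P|$ by the maximum principle, and $\log|P|$ is the Poisson integral of its nonnegative boundary values. Define

$$R=\frac1\pi\int_{|\omega|>\delta_0}\frac{\log|P(\omega)|}{\omega^2}\,d\omega .$$

Let $|z|\le\delta_0/2$ and $y>0$. On $|\omega|>\delta_0$ the Poisson kernel equals $y\{1+O(|z|)\}/(\pi\omega^2)$. The interval $[-\delta_0,\delta_0]$ contributes at most $\frac12\log(C/y)$, by Jensen's inequality. Hence

$$(1-C|z|)Ry\le\log|P(z)|\le(1+C|z|)Ry+\tfrac12\log(C/y). \tag{7}$$

The reflection $g^\#(z)=e^{iz}\overline{g(\bar z)}$ preserves $E$ and its norm. So in both half-discs,

$$\log M(z)\le(1+C|z|)R|y|+\log(C/|y|).$$

Average the subharmonic functions $\log|g|$ over discs of radius $\delta_0/\{4(1+R)\}$. This gives

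$$\log M(z)\le(1+C|z|)R|y|+\log(1+R)+C\qquad\text{for }|z|\le\delta_0/4. \tag{8}$$

If $R$ is bounded along a subsequence, then (4), (8) and Cauchy's estimates bound every $I_n(u)$ along it. The first part then gives (i). Otherwise $R\to\infty$, and (8) gives (C1).

*Approximation.* Suppose $R\to\infty$ and $|x|\le(1-\varepsilon)R$. Put $\psi(z)=e^{ixz-Rz^2}$. Let $P_z=P$ when $\mathrm{Im}\,z>0$, and $P_z=P^\#$ when $\mathrm{Im}\,z<0$. Choose $\delta\le\delta_0/8$ small in terms of $\varepsilon$. On the boundary of the square with vertices $\pm\delta\pm i\delta$, (7) gives

$$|\psi(z)/P_z(z)|\le\exp\{-R(\xi^2+\varepsilon|y|/2)\}\le e^{-\kappa R}.$$

Integrating around this square, define

$$g(\omega)=\frac1{2\pi i}\oint\psi(z)\Big(1-\frac{P_z(\omega)}{P_z(z)}\Big)\frac{ihe^{ihz}}{e^{ihz}-e^{ih\omega}}\,dz .$$

For each $z$ the integrand belongs to $E$ as a function of $\omega$, so $g\in E$. For $|\omega|\le\pi/h$ the last fraction has modulus at most $C/|z-\omega|$. The residue theorem therefore gives

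$$\big|g(\omega)-\psi(\omega)1_{|\omega|<\delta}\big|\le Ce^{-\kappa R}|P(\omega)|\Big(1+\log_+\frac1{\big||\omega|-\delta\big|}\Big).$$

Near $\pm\delta$, the density $f_n$ is bounded and $|P|\le C(1+R)$ by (8). Elsewhere the logarithm is bounded, and we use $\|P\|_{f_n}\le C$. Finally, $|\psi(\omega)|\le e^{-R\delta^2}$ for $|\omega|\ge\delta$. This proves (C2).

By Lemma 1, $R$ is a virtual radius. Taking $u=1$ in (2) shows that $R\sim\Omega/(2v_n)$, which is (ii). Q.E.D.

In case (ii), the intercept and slope model satisfies

$$Var(\hat\beta_0)\sim v_n,\qquad Var(\hat\beta_1)\sim\frac{12\,v_n^3}{\Omega^2},\qquad Corr(\hat\beta_0,\hat\beta_1)\to0. \tag{9}$$

The slope only model has the same asymptotic slope variance.

The OU covariance $e^{-\lambda|t|}$ falls under (i), but its limits already reflect (9). Natoli et al. (2024) give $v_\infty=2/(\lambda+2)$, and their limiting slope variance in the two-parameter model can be written as $24\lambda^2/\{(\lambda+2)^3-8\}$. Since $\Omega=2/\lambda$, the expression in (9) is $24\lambda^2/(\lambda+2)^3$.

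## 4. ARBITRARY DESIGN

We next determine which case occurs and compute the radius, while allowing any placement of the sites. Subsections 4.1 and 4.2 hold in every dimension and are used again in Section 5.

*4.1 The radius*

We assume regular spectral tails.

(A2) $C^{-1}\le f(\omega)e^{Q(|\omega|)}\le C$, where $Q(r)=\int_0^rq(s)\,ds/s$ and $q$ is nondecreasing and zero on $[0,1]$.

This covers the Matérn and Gaussian covariances, and the Cauchy covariance on the line. Define

$$N(a)=\frac1\pi\int_0^{\pi/2}q(a\sin\vartheta)\,d\vartheta,\qquad R(k)=\int_1^\infty\frac{\min\{N(a),k\}}{a^2}\,da. \tag{10}$$

Fubini's theorem gives $R(\infty)=\pi^{-1}\int_1^\infty Q(r)r^{-2}dr$. Until Theorem 2 we assume that this integral diverges. Then $N$ is continuous, nondecreasing and unbounded. For $s>0$ put $a_s=\min\{a:N(a)\ge s\}$. These numbers exceed 1 and increase to infinity, and

$$R(k)=\int_0^k\frac{ds}{a_s}.$$

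In particular, $R(k)$ is concave and $R(k)\le k$.

Let $G(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of $[-1,1]$, and set

$$V_k(z)=\int_0^kG(z/a_s)\,ds.$$

For $r\ge0$ we have $V_\infty(r)=\int G(r/a)\,dN(a)=Q(r)/2$. By linearity it suffices to check this for $q=1_{(b,\infty)}$. In that case both sides vanish for $r\le b$, and for $r>b$,

$$rV_\infty'(r)=\frac1\pi\int_b^r\frac{rb\,da}{a\sqrt{(r^2-a^2)(a^2-b^2)}}=\frac12 .$$

Thus $V_k(r)\le Q(r)/2$, with equality for $r\le a_k$.

For $x\ge0$ we have $\log_+x\le G(x)\le\log_+x+\log2$, and $G(x)-\log x$ increases on $[1,\infty)$. Consequently,

$$(r/a)^ke^{Q(a)/2}\le2^ke^{V_k(r)}\qquad\text{if }r\le a\le a_k,\text{ or if }a=a_k. \tag{11}$$

For a polynomial $p=\sum p_\alpha\omega^\alpha$, put $|p|_a=\sum|p_\alpha|a^{|\alpha|}$. In degree at most $k$, the usual coefficient norms and the $L^2$ and supremum norms on a fixed cube agree up to factors $C^k$. This follows by expansion in Legendre polynomials. Rescaling gives

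$$|p|_a\le C^ke^{Q(a)/2}\,\|p\,1_{|\omega|\le a}\|_f\qquad(a\ge1,\ \deg p\le k). \tag{12}$$

*4.2 Polynomials and sites*

The next two lemmas identify the radius for polynomials in $\omega$, which correspond to derivative data. The third transfers it to observations at sites.

**Lemma 2:** Let $R=R(k)$ and $a=\min(a_k,k/\sqrt R)$. Fix $A,\varepsilon>0$. For large $k$, every polynomial of degree at most $k$ with $\|p\,1_{|\omega|\le a}\|_f\le1$ satisfies

$$|p(z)|\le CR^{2d}e^{(1+\varepsilon)R|\mathrm{Im}\,z|}\qquad\text{for }|z|\le A.$$

**Proof:** Put $\sigma=\sqrt{1+\varepsilon}$ and $b=a/\sigma$, and note that $b\to\infty$. Fix a real unit vector $\theta$. For $\omega'\perp\theta$ with $|\omega'|\le A+1$, let

$$J(\omega')=\int_{-b}^b|p(\omega'+s\theta)|^2e^{-Q(\sigma|s|)}ds.$$

Here $|\omega'+s\theta|\le\max(\sigma|s|,C)\le a$, so $\int J\,d\omega'\le C$. When $d=1$, this means $J\le C$.

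Consider the polynomial $p_1(\zeta)=p(\omega'+\zeta\theta)(1-\zeta^2/b^2)$ and the function

$$W(\zeta)=\int_0^kG\Big(\frac{\sigma\zeta}{\min(a_s,a)}\Big)ds+2G(\zeta/b).$$

The function $W$ is continuous and is harmonic off $[-b,b]$. It equals $Q(\sigma|\zeta|)/2$ on that interval and $(k+2)\log|\zeta|+O(1)$ at infinity. So $|p_1|^2e^{-2W}$ is bounded and subharmonic off the interval, and is at most its average under harmonic measure. For bounded $\zeta$ with $\mathrm{Im}\,\zeta=y>0$, that measure has density

$$\frac1{\pi\sqrt{b^2-s^2}}\,\mathrm{Re}\,\frac{\sqrt{\zeta^2-b^2}}{\zeta-s}\le\frac C{y\sqrt{1-s^2/b^2}}.$$

The extra factor in $p_1$ cancels the endpoint singularities. We obtain

$$|p(\omega'+\zeta\theta)|^2\le CJ(\omega')\,e^{2W(\zeta)}/y.$$

As $w\to0$, $G(w)=\{1+o(1)\}|\mathrm{Im}\,w|$. Also $\int_0^kds/\min(a_s,a)\le R+\sqrt R$. Therefore $W(\zeta)\le\sigma^2Ry+C$ for bounded $\zeta$ and large $k$. It follows that, for $y\in\mathbb R^d$ with $0<|y|\le A+1$,

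$$\int_{|\xi|\le A+1}|p(\xi+iy)|\,d\xi\le C|y|^{-1/2}e^{\sigma^2R|y|}.$$

The mean value inequality on the complex ball of radius $1/R$ about $z$ completes the proof. Q.E.D.

**Lemma 3:** Fix $\varepsilon\in(0,1)$. For large $k$ and each $|x|\le(1-\varepsilon)R(k)$, some polynomial $p$ of degree at most $k$ satisfies $\|e^{ix\cdot\omega}-p\|_f\le e^{-\varepsilon R(k)/2}$.

**Proof:** Let $1/\sigma=1-\varepsilon/4$ and $b_j=\sigma^j$. For an integer $k_0$ to be fixed, let $n_j$ count the integers $l\in(k_0,k]$ with $b_{j-1}<a_l\le b_j$. When $n_j\ge1$, put

$$H_j(s)=1+(s/b_j)^2\,T_{n_j-1}(s/b_j)^2,$$

where $T_m$ is the Chebyshev polynomial. On the real line write $\prod_jH_j=|P|^2$, where $P$ has degree $k-k_0$ and all its zeros lie in the upper half-plane.

First we bound $P$ from above for real $|s|\le r$. If $b_j\ge r$, then $H_j(s)\le1+r^2/b_j^2$. Otherwise $H_j(s)\le2e^{2n_jG(r/b_j)}$. Moreover,

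$$\sum_jn_jG(r/b_j)\le V_k(r)-V_{k_0}(r)\le Q(r)/2-k_0\log_+(r/a_{k_0}).$$

Thus $|P(s)|\le C(1+r)^{C_\sigma-k_0}e^{Q(r)/2}$, with $C_\sigma$ depending only on $\sigma$. Fix $k_0\ge C_\sigma+d+1$, and let $P_1(s)=(s-i)P(s)$. Then $\|P_1(\theta\cdot\omega)\|_f\le C$ for every unit vector $\theta$.

Next we bound $P$ from below on the line $\mathrm{Im}\,\zeta=-1$. For real $s$,

$$\tfrac12\log H_j(s)\ge\{n_jG(s/b_j)-\log4\}_+ .$$

The right side is even and nondecreasing in $|s|$. Its Poisson integral at $\xi-i$ is therefore least at $\xi=0$. Since it is at least $n_jG(s/b_j)-(\log4)1_{|s|>b_j}$, that least value is at least $n_j\,\mathrm{arsinh}(1/b_j)-1/b_j$. In the lower half-plane, $\log|P|$ equals its Poisson integral. Summing over $j$ gives

$$\inf_\xi\log|P(\xi-i)|\ge\sum_{l=k_0+1}^k\mathrm{arsinh}\frac1{\sigma a_l}-C\ge\{1/\sigma-o(1)\}R(k).$$

Finally, let $p_1$ be the Hermite interpolant of $e^{i|x|s}$ at the zeros of $P_1$. For real $s$,

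$$e^{i|x|s}-p_1(s)=\frac{P_1(s)}{2\pi i}\int_{\mathrm{Im}\,\zeta=-1}\frac{e^{i|x|\zeta}}{P_1(\zeta)(\zeta-s)}\,d\zeta .$$

The right side has modulus at most $|P_1(s)|\,e^{|x|}/\inf_\xi|P(\xi-i)|$. Writing $x=|x|\theta$, we take $p(\omega)=p_1(\theta\cdot\omega)$. Q.E.D.

**Lemma 4:** Let $R_n\to\infty$. Suppose that for each small $\varepsilon>0$ there are numbers $\eta_n\to0$ such that the following hold for large $n$.

(a) There are an integer $k$ and a point $t_*\in[0,1]^d$, with $R(k)\ge(1-\varepsilon)R_n$ and $a_{k+d}\le k^2$, such that every polynomial $p$ of degree at most $(1-\varepsilon)k$ has weights $c$ satisfying

$$|g_c(\omega)-e^{it_*\cdot\omega}p(\omega)|\le(\eta_n|\omega|/a_k)^k|p|_{a_k}\ \text{ on }\mathbb R^d,\qquad\tau|c|\le\eta_n^ke^{-Q(a_k)/2}|p|_{a_k}.$$

(b) There is an integer $k$, with $R_n\le R(k)\le(1+\varepsilon)R_n$, such that whenever $\|c\|\le1$, the Taylor polynomial $p$ of $g_c$ of degree $k$ satisfies

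$$|g_c(z)-p(z)|\le(\eta_n|z|/a)^k(1+|p|_a)\qquad\text{for complex }|z|\le a.$$

Here $a$ is as in Lemma 2.

Then $R_n$ is both a virtual radius and a prediction horizon.

**Proof:** In (b), inequalities (11) and (12) give

$$|g_c(z)-p(z)|\le(C\eta_n)^ke^{Q(|z|)/2}\big(1+\|p\,1_{|\omega|\le a}\|_f\big).$$

Integrate over the real ball of radius $a\le k$. Since $\|g_c\|_f\le1$, we get $\|p\,1_{|\omega|\le a}\|_f\le2$ for large $n$. Thus $g_c-p\to0$ uniformly on bounded complex sets. As $\varepsilon$ is arbitrary, Lemma 2 gives (C1) for every fixed $\delta$.

In (a), we have $Q(r)/2-V_k(r)\ge d\log_+(r/a_{k+d})$, so $\|e^{V_k(|\omega|)}\|_f\le Ck^d$. By (11) and (12),

$$\|g_c-e^{it_*\cdot\omega}p\|_f+\tau|c|\le(C\eta_n)^k\|p\|_f .$$

Choose $p$ by Lemma 3, with degree $\lfloor(1-\varepsilon)k\rfloor$ and with $x-t_*$ in place of $x$. Concavity of $R(\cdot)$ and the bound $k\ge R(k)$ give

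$$s_n(x)\le e^{-\kappa R_n}\qquad\text{for }|x|\le(1-4\varepsilon)R_n.$$

This proves the inner half of the horizon property.

The function $e^{ix\cdot\omega-R_n|\omega|^2}$ is the mean of $e^{i(x+X)\cdot\omega}$, where $X$ has independent $\mathcal N(0,2R_n)$ coordinates. The probability that $|X|>\varepsilon R_n$ is exponentially small in $R_n$. Minkowski's inequality therefore gives (C2), and Lemma 1 applies with $f_n=f$ and $\tau_n=\tau$.

It remains to treat $|x|\ge(1+3\varepsilon)R_n$. We have

$$K(0)-s_n(x)^2=\max_{\|c\|\le1}\Big|\int g_c(\omega)e^{-ix\cdot\omega}f(\omega)\,d\omega\Big|^2 .$$

Fix $A$, and let $\tilde f$ be the convolution of $f1_{|\omega|\le A}$ with $(R_n/\pi)^{d/2}\chi(\omega)e^{-R_n|\omega|^2}$. Apply (5) to the translates $g_c(\xi+\cdot)$ with $|\xi|\le A$. This shows that the integral with $\tilde f$ in place of $f$ tends to zero uniformly in $c$ and $x$. The squared error of this replacement is at most $\int|f-\tilde f|^2/f$, which tends to $\int_{|\omega|>A}f$. Letting $A\to\infty$ finishes the proof. Q.E.D.

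*4.3 Consistency and rates*

**Theorem 2:** Let $d=1$ and $\tau=0$, and assume (A2). For each $n$ take any $n$ distinct sites in $[0,1]$.

(i) If $\int_1^\infty Q(r)r^{-2}dr<\infty$, then every $I_n(u)$ is bounded, and no coefficient can be estimated consistently.

(ii) If the integral diverges, then $R(n)$ from (10) is a virtual radius and a prediction horizon. The limits are uniform over all designs.

**Proof:** Part (i) is the classical logarithmic integral argument (Dym and McKean 1976). Let $\|g_c\|_f\le1$. In the upper half-plane, $2\log|g_c|$ is at most the Poisson integral of $\log(|g_c|^2f)-\log f$. By Jensen's inequality, this is at most $\log(C/|\mathrm{Im}\,z|)$ for $|z|\le1$. Reflection gives the same bound in the lower half-plane. Subharmonicity then bounds $g_c$ on $|z|\le1/2$, and (4) bounds $I_n(u)$.

For (ii), put $R_n=R(n)$. We check the two conditions of Lemma 4.

*Condition (a).* Let $k$ be the largest integer at most $n$ with $a_{k+1}\le\min(k^2,n/\sqrt{R_n})$, or $0$ if there is none. For $k<l\le n$ we have $1/a_{l+1}\le l^{-2}+\sqrt{R_n}/n$. Hence $R_n-R(k)\le C+\sqrt{R_n}$, so $R(k)\sim R_n$.

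Some $k$ consecutive sites lie in an interval of length $\ell\le2k/n$. Let $t_*$ be one of them, and let $\Pi$ denote polynomial interpolation at these sites. Define the weights by

$$\sum_jc_j\varphi(t_j)=p(-i\,d/dt)(\Pi\varphi)(t_*)\qquad\text{for all }\varphi.$$

Take $\varphi(t)=e^{it\omega}$. Rolle's theorem and the interpolation remainder, applied to real and imaginary parts, give

$$|(\varphi-\Pi\varphi)^{(l)}(t_*)|\le\frac{2\ell^{k-l}|\omega|^k}{(k-l)!}\qquad(l<k).$$

Only $l\le(1-\varepsilon)k$ occur in $p$, and $\ell a_k/k\le2/\sqrt{R_n}\to0$. Thus, for large $n$,

$$|g_c(\omega)-e^{it_*\omega}p(\omega)|\le2\Big(\frac{e\,\ell a_k}{\varepsilon k}\Big)^{\varepsilon k}(|\omega|/a_k)^k|p|_{a_k}.$$

This is (a).

*Condition (b).* Take $k=\lfloor(1+\varepsilon)n\rfloor$, which is admissible by concavity. Let $\mu_m=\sum c_jt_j^m$. In Newton's formula for the interpolant of $t^m$ at the $n$ sites, the divided difference of order $l$ is at most $\binom ml$. The corresponding basis polynomial has absolute coefficient sum at most $2^l$. Therefore

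$$|\mu_m|\le3^m\max_{l<n}|\mu_l|\le3^m(k/a)^n|p|_a,$$

where we used $|\mu_l|=l!\,|p_l|$. Summing the Taylor tail for $|z|\le a$ gives

$$|g_c(z)-p(z)|\le(3e)^k(a/k)^{k-n}(|z|/a)^k|p|_a .$$

Since $a/k\to0$ and $(k-n)/k$ stays away from zero, (b) holds.

Lemma 4 now applies. Uniformity follows because the sequence of designs was arbitrary. Q.E.D.

Table 1 evaluates (9) and (10) for several error models. In the consistent rows, the entries hold for evenly spaced, clustered and optimized designs alike.

**Table 1.** Asymptotic radius and variances on $[0,1]$ with $\tau=0$.

| Error model | $R(n)$ | Intercept variance | Slope variance |
|---|---|---|---|
| OU or Matérn | bounded | stays away from 0 | stays away from 0 |
| $q(r)\sim r/\log r$ | $\dfrac{\log\log n}{\pi}$ | $\dfrac{\pi\Omega}{2\log\log n}$ | $\dfrac{3\pi^3\Omega}{2(\log\log n)^3}$ |
| $K(t)=(1+\lambda^2t^2)^{-1}$ | $\dfrac{\log n}{\pi\lambda}$ | $\dfrac{\pi^2}{2\log n}$ | $\dfrac{3\pi^4\lambda^2}{2(\log n)^3}$ |
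| $K(t)=e^{-\lambda^2t^2}$ | $\dfrac{\sqrt{n/2}}{\lambda}$ | $\sqrt{\dfrac{\pi}{2n}}$ | $\dfrac{3\sqrt{2\pi}\,\lambda^2}{n^{3/2}}$ |

In the last row, $I_n(t^m)\sim n^{m+1/2}/\{\sqrt{2\pi}\,(2\lambda^2)^m(m+\frac12)\}$. This agrees with the formula proposed by Xu and Stein (2017) for evenly spaced sites.

## 5. SPATIAL DESIGN and MEASUREMENT ERROR

The same function $R(\cdot)$ governs spatial data and noisy data. Only its argument changes.

**Theorem 3:** Let $d\ge1$. Assume (A2), with $q(r)/r^\gamma$ tending to a finite positive limit for some $\gamma>1$. Let $t_1,t_2,\dots$ be independent with a common bounded density on $[0,1]^d$, and condition on the sites. Put

$$k_n=(d!\,n)^{1/d}\quad\text{if }\tau=0,\qquad k_n=\frac{\gamma}{2(\gamma-1)}\,\frac{\log n}{\log\log n}\quad\text{if }\tau>0.$$

Almost surely, $R(k_n)$ is a virtual radius and a prediction horizon. When $\tau>0$, the same holds for regular square grids.

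**Proof:** Here $a_k\asymp k^{1/\gamma}$, $Q(a_k)=O(k)$ and $R(k)\asymp k/a_k$. In particular, $a=a_k$ in Lemma 2 for large $k$.

Let $\mathcal P_k$ be the polynomials in $t$ of degree at most $k$, with dimension $D_k\sim k^d/d!$. Let $[u]$ be the Euclidean norm of the coefficients of $u$. Moving the centre of expansion within the cube changes $[u]$ by at most a factor $C^k$.

We use the Remez inequality of Brudnyi and Ganzburg (1973). For a nonzero real $u\in\mathcal P_k$, a cube $S$ and $x>0$, it states that

$$\mathrm{vol}\{t\in S:|u(t)|\le x^k\max_S|u|\}\le4dx\,\mathrm{vol}(S). \tag{13}$$

It suffices to verify Lemma 4 for each small rational $\varepsilon$. We first reduce its two conditions, and then treat $\tau>0$ and $\tau=0$ in turn.

*Reduction.* For (a), take $k=\lceil(1-\varepsilon)k_n\rceil$ and $t_*=0$. Suppose that

$$[u]^2\le\frac{C^k}{n}\sum_j|u(t_j)|^2\qquad\text{for all }u\in\mathcal P_k. \tag{14}$$

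If $\deg p\le(1-\varepsilon)k$, the functional $u\mapsto p(-i\nabla)u(0)$ has norm at most $(k/a_k)^{(1-\varepsilon)k}|p|_{a_k}$. By (14), it equals $\sum c_ju(t_j)$ on $\mathcal P_k$ for some weights with

$$\sqrt n\,|c|\le C^k(k/a_k)^{(1-\varepsilon)k}|p|_{a_k}. \tag{15}$$

Apply this identity to the Taylor polynomial of $t\mapsto e^{it\cdot\omega}$ of degree $k-1$. We get

$$|g_c(\omega)-p(\omega)|\le\sqrt n\,|c|\frac{(\sqrt d\,|\omega|)^k}{k!}\le C^k(a_k/k)^{\varepsilon k}(|\omega|/a_k)^k|p|_{a_k}.$$

This is the first inequality in (a).

For (b), take $k=\lfloor(1+\varepsilon)k_n\rfloor$. For $|z|\le a_k$, the Taylor remainder satisfies

$$|g_c(z)-p(z)|\le C^k(a_k/k)^k(|z|/a_k)^k\sum_j|c_j|. \tag{16}$$

*The case $\tau>0$.* If $k/k_n\to\sigma$, then $C^k=n^{o(1)}$ and $(k/a_k)^k=n^{\sigma/2+o(1)}$.

By (13), the Gram matrix of the monomials of $\mathcal P_k$ under the sampling density has least eigenvalue at least $C^{-k}$. Hoeffding's inequality shows that the empirical Gram matrix differs from it entrywise by $O(n^{-1/3})$, almost surely. For a grid, the difference from the uniform Gram matrix is $O(kn^{-1/d})$. In either case (14) follows.

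Now (15) gives $|c|\le n^{-\varepsilon/2+o(1)}|p|_{a_k}$. Since $k=o(\log n)$, this is the second inequality in (a).

For (b), $\|c\|\le1$ implies $\sum|c_j|\le\sqrt n/\tau$. The right side of (16) is then at most $n^{-\varepsilon/2+o(1)}(|z|/a_k)^k$, as required.

*A determinant bound for $\tau=0$.* Fix $x_0\in[0,1]^d$ and $m$ distinct monomials in $t-x_0$ of degree at most $k$. With probability at least $1-e^{-m}$, their determinant at $m$ given sample sites has modulus at least $C^{-km}$.

To see this, let $\rho_l$ be the ratio of the $l$-th leading minor to the preceding one. It is the value at the $l$-th site of a polynomial determined by the earlier sites. That polynomial has a coefficient equal to 1, so its maximum on the cube is at least $C^{-k}$. By (13), the conditional mean of $|\rho_l|^{-1/(2k)}$ is at most $C$. Multiplying these bounds and applying Markov's inequality proves the claim.

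*Condition (a) for $\tau=0$.* Let $k'=\lfloor(1-\varepsilon/2)k_n\rfloor$, so that $D_{k'}\le n$ for large $n$. Suppose that $u\in\mathcal P_k$ has $[u]=1$ and $|u(t_j)|\le x\le1$ for all $j$.

The products $uw$ with $w\in\mathcal P_{k'-k}$ form a subspace of $\mathcal P_{k'}$ of dimension at least $\kappa n$. They satisfy $[uw]\ge C^{-k}[u][w]$ (Mahler 1962). Hence the Vandermonde matrix of $\mathcal P_{k'}$ at the first $D_{k'}$ sites has at least $\kappa n$ singular values not exceeding $C^kx$. All its singular values are at most $n$.

The determinant bound therefore forces $x\ge C^{-k}$. Since $n\le C^k$, this is (14). By the Borel-Cantelli lemma, it holds almost surely for all large $n$.

*Condition (b) for $\tau=0$.* Put $m=\lfloor(1+\varepsilon/2)k_n\rfloor$ and $r=\lceil\delta k_n\rceil$. Take $\delta>0$ small enough that $D_m-D_r\ge n$ for large $n$. Divide the unit cube into cells of side $n^{-7}$. Fix an index $j$ and a cell with corner $x_0$, and expand polynomials about $x_0$.

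Form the matrix of the following functionals on $\mathcal P_m$: the $D_r$ coefficients of order at most $r$, and the values at the $n-1$ sites other than $t_j$. Select the columns of order at most $r$ and any $n-1$ further columns. This minor is block triangular, so its modulus is at least $C^{-mn}$, except with probability $e^{1-n}$. By the Cauchy-Binet formula, the volume spanned by all the rows is at least as large.

Each evaluation row has length at most $D_m^{1/2}$, and $D_r\ge\kappa n$. By Hadamard's inequality, some coefficient row is at distance at least $C^{-m}$ from the span of the evaluation rows. Equivalently, there is a real $u\in\mathcal P_m$ with unit coefficient norm that vanishes at the other sites and has a coefficient of order at most $r$ of size at least $C^{-m}$.

Let $u_1$ be the Taylor polynomial of $u$ of degree $2r$. On the cell,

$$\max|u_1|\ge C^{-m}n^{-7r},\qquad|u-u_1|\le C^mn^{-14r}.$$

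By (13) with $x=n^{-3}$, we have $|u_1|\ge C^{-m}n^{-13r}$ outside a fraction $4dn^{-3}$ of the cell. For large $n$, it follows that $|u|\ge n^{-14r}$ outside that fraction.

The site $t_j$ is independent of the others and has a bounded density. Integrating over the cells shows that, except with probability $Cn^{-3}$, there is $L_j\in\mathcal P_m$ with

$$L_j(t_j)=1,\qquad L_j(t_l)=0\ \ (l\ne j),\qquad[L_j]\le C^mn^{14r}.$$

A union bound and the Borel-Cantelli lemma give this for all $j\le n$ and all large $n$, almost surely.

Since $c_j=L_j(-i\nabla)g_c(0)=L_j(-i\nabla)p(0)$, we obtain

$$\sum_j|c_j|\le C^kn^{14r}(k/a_k)^m|p|_{a_k}.$$

Finally, $(a_k/k)^{k-m}\le n^{-\kappa k}$, with $\kappa$ depending only on $\varepsilon$, $\gamma$ and $d$. Taking $\delta<\kappa/28$ and substituting in (16) proves (b). Q.E.D.

Table 2 shows the outcome for the Gaussian covariance in the plane. Its second row follows from Theorem 2, because the covariance matrix on a square grid is a Kronecker product. With exact data, the grid has about 11% more variance than random sites. Any fixed measurement error makes the rate logarithmic.

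**Table 2.** Intercept only model with $d=2$ and $K(t)=e^{-\lambda^2|t|^2}$, for any $\lambda>0$.

| Data | Sites | Asymptotic variance $v_n$ |
|---|---|---|
| $\tau=0$ | random | $\sqrt{2/n}$ |
| $\tau=0$ | square grid | $\pi/(2\sqrt n)$ |
| $\tau>0$ | random or square grid | $2\log\log n/\log n$ |

## 6. CONCLUSION

The inconsistency found by Natoli et al. (2024) for OU errors is one side of a general dichotomy. On the other side, dense sampling reveals the errors on a growing region outside the observation window. Trend estimation then follows the increasing domain law on that region, and prediction fails just beyond it.

The results also quantify diminishing returns. Under Theorem 2(ii), the precision of the intercept is asymptotic to $(2/\Omega)\sum_{j\le n}1/a_j$. The terms of this sum decrease to zero, and no choice of design improves it to first order. Reaching a small variance $v$ requires $n\sim\pi/(2v^2)$ observations for the Gaussian covariance, but $\log n\sim\pi^2/(2v)$ for the Cauchy covariance.

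All of these statements are first order and assume a known covariance. Future research could address estimated covariance parameters, long memory errors, and the shape of the virtual domain for exact data on spatial grids with a nonseparable covariance.

## REFERENCES

Batenkov, D., L. Demanet, and H. N. Mhaskar. 2019. Stable soft extrapolation of entire functions. *Inverse Problems* 35: 015011.

Bolin, D., and J. Wallin. 2024. Spatial confounding under infill asymptotics. arXiv:2403.18961.

Brudnyi, Yu. A., and M. I. Ganzburg. 1973. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya* 7: 345–356.

Buyarov, V. S., and E. A. Rakhmanov. 1999. Families of equilibrium measures in an external field on the real axis. *Sbornik: Mathematics* 190: 791–802.

Cressie, N. 1993. *Statistics for Spatial Data*. Wiley.

Dette, H., and A. Zhigljavsky. 2021. Reproducing kernel Hilbert spaces, polynomials and the classical moment problem. arXiv:2101.11968.

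Dym, H., and H. P. McKean. 1976. *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*. Academic Press.

Eichinger, B., M. Lukić, and B. Simanek. 2021. An approach to universality using Weyl $m$-functions. arXiv:2108.01629.

Grenander, U., and M. Rosenblatt. 1957. *Statistical Analysis of Stationary Time Series*. Wiley.

Lahiri, S. N. 1996. On inconsistency of estimators based on spatial data under infill asymptotics. *Sankhyā A* 58: 403–417.

Levin, E., and D. S. Lubinsky. 2001. *Orthogonal Polynomials for Exponential Weights*. Springer.

Lubinsky, D. S. 2009. A new approach to universality limits involving orthogonal polynomials. *Annals of Mathematics* 170: 915–939.

Mahler, K. 1962. On some inequalities for polynomials in several variables. *Journal of the London Mathematical Society* 37: 341–344.

Morris, M. D., and S. F. Ebey. 1984. An interesting property of the sample mean under a first-order autoregressive model. *The American Statistician* 38: 127–129.

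Natoli, C. W., E. D. White, B. A. Nunnally, A. J. Gutman, and R. R. Hill. 2024. Linear model estimators and consistency under an infill asymptotic domain. arXiv:2403.05503.

Parzen, E. 1961. An approach to time series analysis. *Annals of Mathematical Statistics* 32: 951–989.

Qaqish, A., S. Banerjee, and D. Li. 2026. Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.

Saff, E. B., and V. Totik. 1997. *Logarithmic Potentials with External Fields*. Springer.

Stein, M. L. 1999. *Interpolation of Spatial Data*. Springer.

Xu, W., and M. L. Stein. 2017. Maximum likelihood estimation for a smooth Gaussian random field model. *SIAM/ASA Journal on Uncertainty Quantification* 5: 138–175.
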